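# Sharp gain thresholds for distributed optimization with nonconvex velocity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines how far the gain conditions in the velocity-constrained optimization algorithms of Lin, Ren, Yang and Gui can be relaxed. Let $\kappa$ be the ratio of the coupling stiffness to the squared damping gain, so that $\kappa=1/4$ is critical damping. On balanced, jointly strongly connected graphs, the constant-gain algorithm was known to converge for $\kappa<1/8$. We prove that it converges for $\kappa\le1/4$ and that this bound is exact. For every $\kappa>1/4$ there is a smooth nonconvex planar velocity set for which four identical agents on a fixed directed ring, started with small stepsizes from an open set of states, converge to a periodic motion and never apply a gradient. On switching undirected graphs, interval constraints already cause failure for every $\kappa>1/4$, even with adaptive gains. In contrast, with ball constraints, fixed graphs and no position constraints, the threshold for a common constant gain $p$ and sampling period $T$ is $1/(2+pT)$.

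## I. Introduction

Article [1] gave two distributed optimization algorithms for double-integrator agents whose velocities lie in nonconvex sets. It builds on the constrained consensus algorithm of [2], and related problems with velocity or input constraints are treated in [3], [4]. The results of [1], [2] require the damping to dominate the coupling. In terms of the gain ratio $\kappa$ of Section IV, article [1] needs $\kappa<1/4$ with adaptive gains and no position constraints, and $\kappa<1/8$ with constant gains and position constraints. Article [2] also assumes overdamping. These conditions make certain transformed system matrices nonnegative. To our knowledge, it was not known whether they are needed for convergence.

Linear theory suggests that they are not. In continuous time, directed rings of every length are stable up to $\kappa=1/2$ [5], while $1/4$ marks the onset of overshoot; both constants are familiar in car-following theory [6]. Moreover, the constraint operator only shortens velocities, so it acts as extra damping. Periodic solutions caused by saturation were constructed in [7], but for input constraints and a different protocol, and their stability was left open.

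In this note we show that velocity constraints can turn any overshoot, however small, into permanent disagreement. The worst-case thresholds on balanced graphs, for a common constant gain $p$ with $pT<1$ and no position constraints, are as follows.

| Graph | Balls centred at the origin | General velocity sets |
|---|---|---|
| Fixed | $1/(2+pT)$ | $1/4$ |
| Switching | $1/4$ | $1/4$ |

The main result is Theorem 1, an attracting oscillation on a fixed ring of four agents. Theorem 2 treats switching graphs and shows that the constant for the adaptive algorithm of [1] cannot be increased at all. Theorem 3 is the matching convergence result. It allows position constraints, doubles the range given in [1], and drops the interior-point assumption made there. Theorem 4 treats balls. The counterexamples work for arbitrary objectives when the initial stepsizes are small. They concern this family of algorithms, not all distributed algorithms.

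The idea of choosing a rotationally symmetric cycle first and fitting the nonlinearity afterwards appears in work on the heavy-ball method [8]. The variable $z_i$ and the maximum-distance Lyapunov function in Theorem 3 come from [1], [2]. The storage function in Theorem 4 follows the multiplier idea of [9].

## II. Preliminaries

A graph on $n\ge2$ nodes is given by weights $b_{ij}\ge0$ with $b_{ii}=0$, and $(j,i)$ is an edge if $b_{ij}>0$. It is balanced if $\sum_jb_{ij}=\sum_jb_{ji}$ for all $i$. In that case
$$2\sum_{i,j}b_{ij}\langle x_j-x_i,x_i\rangle=-\sum_{i,j}b_{ij}|x_i-x_j|^2,\tag{1}$$
where $|\cdot|$ is the Euclidean norm.

**Lemma 1** [10]. Let $P_Y$ be the projection onto a closed convex set $Y$, let $s\in Y$, and let $e=x-P_Y(x)$. Then $\langle e,P_Y(x)-s\rangle\ge0$ and $|P_Y(x)-s|^2+|e|^2\le|x-s|^2$.

**Lemma 2.** Let $Q(k)\ge0$, $Q(k+1)\le Q(k)+o(1)$, $\alpha_k\ge0$ and $\sum\alpha_k=\infty$. Suppose that for each $\epsilon>0$ there is $\delta>0$ such that $Q(k+1)\le Q(k)-\delta\alpha_k$ for all large $k$ with $Q(k)\ge\epsilon$. Then $Q(k)\to0$.

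**Proof:** We have $Q(k)<\epsilon$ infinitely often. After a sufficiently late such time, $Q$ stays below $2\epsilon$. ∎

**Lemma 3.** Let $f$ be differentiable and convex, with a nonempty bounded set of minimizers. Given $s$ and $C$, there is $R$ such that $\langle\nabla f(w),x-s\rangle\ge|\nabla f(w)|$ whenever $|x-s|\ge R$ and $|w-x|\le C$.

**Proof:** Such an $f$ is coercive. For large $R$, the value $f(w)$ therefore exceeds the maximum of $f$ on the ball of radius $C+1$ about $s$. This ball contains $s'=s+w-x+\nabla f(w)/|\nabla f(w)|$. Convexity gives $\langle\nabla f(w),s'-w\rangle\le0$, which is the claim. ∎

## III. Model

Agent $i$ has position $r_i(k)\in H_i\subseteq\mathbb R^m$ and velocity $v_i(k)\in V_i$, and $T$ is the sampling period. We work with $u_i=Tv_i$ and $U_i=TV_i$, so that
$$r_i(k+1)=P_{H_i}[r_i(k)+u_i(k)].\tag{2}$$
The constraint operator of [1], [2] is $S_U(x)=\sigma x$, where $\sigma$ is the largest number in $[0,1]$ such that the segment $[0,\sigma x]$ lies in $U$.

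**Assumption 1.** Each $U_i$ is compact and contains a ball centred at the origin.

This is equivalent to the assumption on the velocity sets in [1].

## IV. Problem Formulation and Algorithm

The agents are to minimize $f=\sum_if_i$ over $H=\bigcap_iH_i$.

**Assumption 2.** Each $f_i:\mathbb R^m\to\mathbb R$ is differentiable and convex, each $H_i$ is closed and convex, and $H\ne\emptyset$. For each $i$, either $H_i$ is bounded or $f_i$ has a nonempty bounded set of minimizers.

The optimal set $X$ is then nonempty and compact. The agents *reach a consensus* if $u_i\to0$ and $r_i-r_j\to0$ for all $i,j$. They *solve the problem* if, in addition, $\operatorname{dist}(r_i,X)\to0$.

**Assumption 3.** The graphs $(b_{ij}(k))$ are balanced, and their nonzero weights have a positive lower bound. Their union over every time window of some fixed length is strongly connected.

With $h_i=p_iT\in(0,1)$ and $y_i(0)>0$, the algorithm is
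$$\begin{aligned}
F_i&=\textstyle\sum_jb_{ij}(r_j-r_i),& q_i&=(1-h_i)u_i+h_iF_i,\\
w_i&=r_i+u_i+2q_i/h_i,& \hat g_i&=\nabla f_i(w_i)/(2\sqrt{y_i}),\\
u_i(k+1)&=S_{U_i}[q_i-h_ig_i],\quad& y_i(k+1)&=y_i+T\arctan(e^{|r_i|}).
\end{aligned}\tag{3}$$
Here $g_i=\hat g_i$ if both $|\nabla f_i(w_i)|^2\le\sqrt{y_i}$ and $S_{U_i}$ leaves $q_i-h_i\hat g_i$ unchanged. Otherwise $g_i=0$. Thus $|g_i|\le y_i^{-1/4}/2\to0$.

The gains are either *constant* or *adaptive*. In the adaptive case $1-h_i(k+1)=\sigma_i(k)(1-h_i(k))$, where $\sigma_i(k)$ is the factor applied by $S_{U_i}$. The *gain ratio* is at most $\kappa$ if
$$\textstyle\sum_jb_{ij}(k)\le\kappa\,h_i(0)\quad\text{for all }i,k.\tag{4}$$

**Remark 1.** The first algorithm of [1] is (3) with adaptive gains, $H_i=\mathbb R^m$ and $b_{ij}=Ta_{ij}/2$, where $a_{ij}$ are the edge weights used there. The second has constant gains, bounded $H_i$ and $b_{ij}=Ta_{ij}/4$. The condition $p_i>2d_i>2\sum_ja_{ij}$ of [1] thus means $\kappa<1/4$ and $\kappa<1/8$, respectively. The second algorithm omits the test $|\nabla f_i|^2\le\sqrt{y_i}$. When all $H_i$ are bounded, this test is passed as soon as $y_i$ is large, so our results hold with or without it.

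## V. Instability Analysis on a Fixed Ring

Fix $h\in(0,1)$ and $\kappa>1/4$, and put $\beta=1-h$ and $c=\kappa h^2$. We identify $\mathbb R^2$ with $\mathbb C$. Agent $j\in\mathbb Z/4\mathbb Z$ follows agent $j+1$ with weight $\kappa h$, so that
$$q_j=\beta u_j+c(r_{j+1}-r_j).$$

In the motion to be constructed, the agents wait near the vertices of a slowly rotating triangle and take turns making a fast move, called a *dash*, to the next vertex. Lemma 4 supplies the dash. Lemma 5 builds a periodic motion whose speed is a function of its direction. Lemma 6 shows that the motion attracts. Theorem 1 then reads off the velocity set.

**Lemma 4.** For $c'>0$, let $s_{-1}=s_0=0$, $\Delta_j=s_{j+1}-s_j$, and $\Delta_j=\beta\Delta_{j-1}+c'(1-s_{j-1})$ for $j\ge0$. There are $c'\in(h^2/4,c)$ and $\tau\ge4$ such that
$$0<s_1<\dots<s_\tau<1<s_{\tau+1},\qquad\Delta_{\tau+1}>0.$$

**Proof:** The sequence $1-s_j$ has characteristic polynomial $(z-1+h/2)^2+c'-h^2/4$. For $c'>h^2/4$ the roots are not real, so the sequence takes negative values. Each $1-s_j$ is a nonzero polynomial in $c'$, so we may exclude the countably many $c'$ for which some $s_j=1$. Let $\tau+1$ be the first index with $s_{\tau+1}>1$. The recursion gives $\Delta_0,\dots,\Delta_{\tau+1}>0$. At $c'=h^2/4$ we have $1-s_j=(1+jh/2)(1-h/2)^j>0$. Hence $\tau\ge4$ for $c'$ close to $h^2/4$. ∎

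Let $s^*=(s_1,\dots,s_\tau,1)$. From now on $s=(s_1,\dots,s_{\tau+1})$ denotes any vector close to $s^*$, with $s_{-1}=s_0=0$ and increments $\Delta_j$. Since $c'<c$, its *dash factors*
$$\sigma_{3\tau-1+j}=\frac{\Delta_j}{\beta\Delta_{j-1}+c(1-s_{j-1})},\qquad0\le j\le\tau,\tag{5}$$
lie in $(0,1)$.

For a large integer $M$, put $N=3M-1$ and $\lambda=e^{2\pi\mathrm iM/N}$. Then $\lambda^3=e^{2\pi\mathrm i/N}$, and $\lambda\to\omega:=e^{2\pi\mathrm i/3}$ as $M\to\infty$. We seek a *wave*
$$r_j(k)=\lambda^j\zeta(k-j\tau).$$
Write
$$u(k)=\zeta(k+1)-\zeta(k),\qquad d(k)=\lambda\zeta(k-\tau)-\zeta(k),\qquad\xi(k)=\beta u(k-1)+c\,d(k-1).$$
The equations to be solved, with $4\tau$-periodic factors $\sigma_k$, are
$$u(k)=\sigma_k\xi(k),\qquad\zeta(k+4\tau)=\lambda^4\zeta(k),\qquad k\in\mathbb Z.\tag{6}$$
Every such wave has period $4\tau N$. Define the limiting shape by $\zeta^*(k)=1$ for $0\le k\le3\tau-1$ and $\zeta^*(3\tau-1+j)=1+s_j^*(\omega-1)$ for $1\le j\le\tau+1$.

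**Lemma 5.** For every large $M$, (6) has a solution with all $\sigma_k\in(0,1)$ and $u(k)\ne0$, such that the arguments of $u(1),\dots,u(4\tau)$ are distinct modulo $2\pi/N$. The solutions can be chosen so that, as $M\to\infty$, $\zeta\to\zeta^*$ on $[0,4\tau]$, the dash factors tend to those of $s^*$, and all other factors tend to $0$.

**Proof:** *Step 1: a closing identity.* Put $t=\lambda-1$ and $\ell=-2\operatorname{Re}\lambda$. Then $\ell>1$ and $\ell\to1$. The polynomial $x^2-\ell^2x+\ell^2-\ell$ has roots $0<\eta_0<1<\chi_0$, with $\eta_0\to0$ and $\chi_0\to1$. From $\lambda^2=-\ell\lambda-1$ we get
$$1+\lambda+\lambda^2+\lambda^3=\ell^2+(\ell^2-\ell)t.$$
Multiplying by $t$ gives
$$(1+\eta_0t)(1+\chi_0t)=\lambda^4.\tag{7}$$
Let $B=1+\eta_0t$ and $C=(1+\chi_0t)/\lambda=\chi_0-(\chi_0-1)/\lambda$. Both are close to $1$ and have positive imaginary part, and $BC=\lambda^3$. Therefore
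$$0<\arg B<2\pi/N,\qquad\operatorname{Im}(1/C)<0.\tag{8}$$

Since $C$ is not real, $\arg(1-(\chi_0-x)/C)$ is strictly monotone in the real variable $x$. We can thus fix $s_1,\dots,s_\tau$, within $1/M$ of $s_1^*,\dots,s_\tau^*$, so that the angles
$$0,\qquad\arg B,\qquad\arg\bigl(1-(\chi_0-s_k)/C\bigr)\quad(1\le k\le\tau)\tag{9}$$
are distinct modulo $2\pi/N$.

*Step 2: existence.* Take $(\eta,\chi,\epsilon)$ near $(\eta_0,\chi_0,0)$. Use the dash factors (5) with $s_{\tau+1}=\chi$, and set
$$\sigma_{\tau+1}=\eta/c,\qquad\sigma_0=\sigma_\tau=\epsilon^2,\qquad\sigma_k=\epsilon\ \text{ for the remaining }k\in[0,4\tau-1].$$
Impose $\zeta(0)=1$ and $u(k+4\tau)=\lambda^4u(k)$. The equations $u(k)=\sigma_k\xi(k)$, $0\le k<4\tau$, then form a square linear system for $u(0),\dots,u(4\tau-1)$.

At $\epsilon=0$ this system is solved uniquely by substitution. All unknowns vanish except $u(\tau+1)=\eta t$ and those of the dash. So $\zeta=1$ on $[0,\tau+1]$ and $\zeta=1+\eta t$ on $[\tau+2,3\tau-1]$. Since $\tau\ge4$, the target $\lambda\zeta(k-\tau)$ equals $\lambda(1+\eta t)$ for $3\tau-2\le k\le4\tau-1$. Hence (5) gives
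$$\zeta(3\tau-1+j)=(1+\eta t)(1+s_jt),\qquad0\le j\le\tau+1.$$

The matrix of the system is therefore invertible near $(\eta_0,\chi_0,0)$, and the solution is smooth in the parameters. It satisfies (6) if $\zeta(4\tau)=\lambda^4$. At $\epsilon=0$ we have $\zeta(4\tau)=(1+\eta t)(1+\chi t)$. The partial derivatives $t(1+\chi_0t)$ and $t(1+\eta_0t)$ are linearly independent over $\mathbb R$. By (7) and the implicit function theorem, there are $\eta(\epsilon)\to\eta_0$ and $\chi(\epsilon)\to\chi_0$ for which (6) holds. For small $\epsilon>0$, all factors lie in $(0,1)$.

*Step 3: directions.* Keep $M$ fixed and let $\epsilon\to0$. The formulas of Step 2 show that $\xi(k)$ tends to a positive multiple of
$$\begin{cases}t\bigl(1-(\chi_0-s_k)/C\bigr),&1\le k\le\tau,\\ t,&\tau+1\le k\le2\tau+2,\\ tB,&2\tau+3\le k\le4\tau.\end{cases}\tag{10}$$
Let $\vartheta_k=\arg(\xi(k)/t)$. For large $M$ and small $\epsilon$, all these angles are small. By (9), it remains to separate $\vartheta_{\tau+1},\dots,\vartheta_{4\tau}$ from one another.

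Write $a\times b=\operatorname{Im}(\bar ab)$ and $Y_k=\xi(k)\times d(k)$. Then $\xi(k)\times\xi(k+1)=cY_k$, so $\vartheta_{k+1}-\vartheta_k$ has the sign and order of magnitude of $Y_k$. From $d(k+1)=d(k)-u(k)+\lambda u(k-\tau)$,
$$Y_{k+1}=(\beta+c)\sigma_kY_k+\sigma_{k-\tau}\,\xi(k+1)\times\lambda\xi(k-\tau).\tag{11}$$

Take $k=\tau$. The vector $\lambda\xi(0)=\lambda^{-3}\xi(4\tau)$ tends to a positive multiple of $t/C$. By (10), both $Y_\tau$ and $\xi(\tau+1)\times\lambda\xi(0)$ tend to positive multiples of $\operatorname{Im}(1/C)<0$. Thus $Y_{\tau+1}$ is negative and of order $\epsilon^2$.

For $\tau+1\le k\le4\tau-2$, both $\xi(k+1)$ and $\xi(k-\tau)$ point nearly along $t$. Since $\arg\lambda$ is near $2\pi/3$, the last cross product in (11) has a positive limit. Hence $Y_{\tau+2}$ is positive and of order $\epsilon$, and by induction $Y_k>0$ for $\tau+2\le k\le4\tau-1$. It follows that
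$$\vartheta_{\tau+2}<\vartheta_{\tau+1}<\vartheta_{\tau+3}<\vartheta_{\tau+4}<\dots<\vartheta_{4\tau}.$$
The total spread tends to $\arg B<2\pi/N$, so these angles are distinct modulo $2\pi/N$. Choosing $\epsilon=\epsilon(M)$ small enough also gives the stated limits. ∎

Next consider the auxiliary system in which the speeds are prescribed to be those of the wave:
$$r_j(k+1)=r_j(k)+u_j(k),\qquad u_j(k+1)=|u(k+1-j\tau)|\,\frac{q_j(k)}{|q_j(k)|}.\tag{12}$$

**Lemma 6.** For large $M$, the wave is a Lyapunov stable solution of (12). Every solution starting close to it converges exponentially to a rotated and translated copy of it.

**Proof:** System (12) is invariant under rotations, translations and the shift $(j,k)\mapsto(j+1,k+\tau)$. Let $\Psi$ run (12) from time $0$ to time $\tau$, relabel agent $j+1$ as $j$, and multiply the state by $\lambda^{-1}$. The initial state $Z$ of the wave is a fixed point of $\Psi$. The Jacobian $D\Psi(Z)$ preserves the three-dimensional real space $\mathcal R$ spanned by the translations and $\mathrm iZ$. We first show that the induced map modulo $\mathcal R$ has spectral radius less than $1$.

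The linearized velocity update is
$$\delta u_j(k+1)=\sigma_{k+1-j\tau}\,\Pi\bigl[\beta\,\delta u_j+c(\delta r_{j+1}-\delta r_j)\bigr],\tag{13}$$
where $\Pi$ is the orthogonal projection onto the line perpendicular to $q_j(k)$. By Lemma 5, both $D\Psi(Z)$ and $\mathcal R$ converge as $M\to\infty$. The spectral radius is continuous. So it suffices to show that every solution of the limiting linear system differs by $o(1)$ from an infinitesimal rigid motion of the limiting wave.

In the limit, dash number $j\in\mathbb Z$ is made by agent $j\bmod4$. It runs from $\omega^j$ to $\omega^{j+1}$, in the unit direction $e_j=\omega^j(\omega-1)/\sqrt3$. After a finite transient, each $\delta r_j$ changes only during dashes. Let $x_j$ be its value just before dash $j$.

Throughout this dash, the perturbation of the leader is $x_{j+1}$. By (13), the component of $\delta r_j$ along $e_j$ is unchanged. The perpendicular component obeys the scalar recursion with factors (5), so it covers the fraction $s^*_{\tau+1}=1$ of its gap to the leader. Thus
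$$x_{j+4}=x_{j+1}-l_je_j,\qquad l_j=\langle e_j,x_{j+1}-x_j\rangle.$$
Since $e_{j+4}=e_{j+1}$ and $\langle e_{j+1},e_j\rangle=-1/2$,
$$l_{j+4}=\langle e_{j+1},\,x_{j+2}-x_{j+1}-l_{j+1}e_{j+1}+l_je_j\rangle=-\tfrac12l_j.$$

Hence $l_j\to0$ geometrically, and $x_j$ approaches a $3$-periodic sequence $\bar x_j$ with
$$\bar x_{j+1}-\bar x_j=\mathrm i\phi_j(\omega^{j+1}-\omega^j),\qquad\phi_j\in\mathbb R.$$
Three consecutive differences sum to zero, which forces $\phi_0=\phi_1=\phi_2=:\phi$. Therefore $\bar x_j=a+\mathrm i\phi\omega^j$ for some $a$, and this is an infinitesimal rigid motion. Subtracting the corresponding solution leaves one that tends to zero. The spectral claim follows.

Now fix a large $M$ and factor out translations. Write each state near $Z$ as $e^{\mathrm i\phi}(Z+z)$ with $z\perp\mathrm iZ$. Then $\Psi$ takes the form
$$(\phi,z)\mapsto(\phi+O(|z|),\hat\Psi(z)),$$
where $D\hat\Psi(0)$ has spectral radius less than $1$. So $z\to0$ exponentially, and $\phi$ converges while staying small. The velocities converge exponentially to those of a rotated wave. Summing them gives the assertion for the positions. ∎

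**Theorem 1.** Let $h\in(0,1)$ and $\kappa>1/4$. Consider four agents in $\mathbb R^2$ with constant gains $h$ on the directed ring with weights $\kappa h$. There is a nonconvex star-shaped set $U$, with a smooth positive radial function, that has the following property.

Let Assumption 2 hold and let $H$ have an interior point. Let all $U_i=\rho U$ with $\rho>0$ small enough (any $\rho>0$ if $H=\mathbb R^2$), and let all $y_i(0)$ be large enough. Then, from a nonempty open set of initial positions and velocities, the solution of (2)–(3) has $g_i(k)=0$ for all $i,k$ and converges exponentially to a periodic motion without consensus.

**Proof:** Take the wave of Lemmas 5 and 6. The arguments of $u(1),\dots,u(4\tau)$ are distinct modulo $2\pi/N$. So there is a smooth positive $2\pi/N$-periodic function $\varrho$ that equals $|u(k)|$ in a neighbourhood of each $\arg u(k)$. Put
$$U=\{ae^{\mathrm i\phi}:0\le a\le\varrho(\phi)\}.$$
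For large $M$ this set is nonconvex, because it has $N$-fold symmetry and $\max\varrho/\min\varrho$ is large. Scale $U$ and the wave by $\rho$, and translate the wave into the interior of $H$.

Every velocity of the wave is a power of $\lambda$ times one of $\rho u(1),\dots,\rho u(4\tau)$. It therefore lies in the interior of a circular arc of $\partial(\rho U)$. Since all $\sigma_k<1$, the commands $q_j(k)$ lie outside $\rho U$, at a distance bounded away from zero.

In a small neighbourhood of the wave, the commands still point at these arcs and keep a positive distance from $\rho U$, and the projections in (2) are inactive. The points $w_j$ are bounded there. For large $y_j(0)$, the vector $q_j-h\hat g_j$ is thus outside $\rho U$, and so $g_j=0$. Hence (2)–(3) coincides with the scaled system (12) in this neighbourhood.

Lemma 6 now applies to all initial states close enough to the wave. Those with velocities in the interior of $\rho U$ form a nonempty open set. At every time, two agents are near different vertices of the triangle, so there is no consensus. ∎

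## VI. Extension to Switching Graphs and Adaptive Gains

When the weights may switch, neither directed edges nor nonconvex sets are needed. Two fast agents can overshoot two slow ones and pull them apart.

**Theorem 2.** Let $h\in(0,1)$, $\kappa>1/4$, $n=4$, $m=1$ and $h_i(0)=h$. Let Assumption 2 hold and let $H$ have an interior point. There are symmetric intervals $U_i$ and a periodic sequence of complete undirected weighted graphs satisfying (4) with the following property. For constant or adaptive gains and all large $y_i(0)$, the distance $|r_1-r_2|$ stays bounded away from zero for a nonempty open set of initial states.

**Proof:** The motion below is bounded, so after scaling and translation we may ignore the position constraints. Take $c'$, $\tau$ and $s_j$ from Lemma 4, and put $I=\tau+2$ and $c_{ij}=hb_{ij}=c_{ji}$. For an integer $J>I$, a half-period has $2J$ steps, with these nonzero couplings:

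- (a) $c_{13}=c_{24}=c'$ for $I$ steps;
- (b) $c_{13}=c_{24}=h^2/4$ for $J$ steps;
- (c) $c_{12}=c'$ for $J-I$ steps.

In the next half-period, agents 3 and 4 exchange roles.

We first build a reference motion. Hold agents 1 and 2 at $1$ and $-1$, and let agents 3 and 4 move without constraints or gradients. If agent 3 starts at $(r,u)=(-1,0)$, its position in phase (a) is $-1+2s_{k-1}<1$. It enters phase (b) with $r>1$ and $u>0$. In phase (b), the variables $x=r-1$ and $z=x+2u/h$ satisfy
$$x(k+1)=(1-h/2)x+(h/2)z,\qquad z(k+1)=(1-h/2)z.$$
They stay positive and decay exponentially. The transition matrix of phase (c) is bounded uniformly in $J$.

Consider the affine map that sends the initial state of agent 3 to minus its state after a half-period. As $J\to\infty$, it converges to the constant map with value $(-1,0)$. For a large fixed $J$, it is a contraction with a fixed point near $(-1,0)$. This gives an exponentially stable periodic motion of agent 3, with $r<1$ in phase (a) and $r>1$ in phase (b). Let agent 4 be its mirror image. In each half-period, the force $\sum_jc_{ij}(r_j-r_i)$ on agent $i\in\{1,2\}$ is then positive $J$ times and negative $J$ times.

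Now add a small $\epsilon>0$ to every $c_{ij}$ with $i\ne j$; condition (4) holds because $c'<c$. Take $U_1=U_2=[-\epsilon,\epsilon]$, and let $U_3=U_4$ contain all reference velocities with a margin of $1$. Start within $\epsilon$ of the reference state, with $y_i(0)$ so large that $|g_i|\le\epsilon$.

We claim that $u_1(k+1)$ and $u_2(k+1)$ always equal $\epsilon$ times the signs of the reference forces at time $k$. Suppose this holds at all earlier times. The signs cancel over each half-period, so agents 1 and 2 have stayed within $(2J+2)\epsilon$ of $\pm1$. By exponential stability, agents 3 and 4 have stayed within $O(\epsilon)$ of their reference motion, uniformly in $k$. They have not saturated, so their gains are still $h$.

The command of agent $i\in\{1,2\}$ is therefore $h_i(k)/h$ times its reference force, plus $O(\epsilon)$. Here $1\le h_i(k)/h<1/h$, and the reference force is bounded away from zero. For small $\epsilon$ the command saturates with the required sign. The claim follows by induction, and $r_1-r_2\ge1$ for all $k$. ∎

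## VII. Stability Analysis

In this section the gains are constant. Lemma 7 reduces optimality to a descent inequality, and Lemma 8 controls the position projection. Theorem 3 then gives the converse of Theorems 1 and 2, and Theorem 4 treats balls.

**Lemma 7.** Under Assumptions 1 and 2 and condition (4), suppose that a bounded solution reaches a consensus. Then, for large $k$, $S_{U_i}$ is inactive and $g_i=\hat g_i$.

Suppose also that there are constants $C_1,C_2>0$, points $x_i(k)=r_1(k)+o(1)$, and nonnegative numbers $Q_s(k)=C_1|r_1(k)-s|^2+o(1)$, uniformly in $s\in X$, such that
$$Q_s(k+1)\le Q_s(k)-C_2\textstyle\sum_i\langle g_i(k),x_i(k)-s\rangle\tag{14}$$
for all large $k$ and all $s\in X$. Then the agents solve the problem.

**Proof:** We have $q_i\to0$, $w_i-r_1\to0$ and $\hat g_i\to0$, which gives the first assertion. The increments of $y_i$ lie in $[\pi T/4,\pi T/2]$ and differ between agents by $o(1)$. Hence $y_i/y_1\to1$, and $\alpha_k=1/(2\sqrt{y_1(k)})$ tends to zero with $\sum\alpha_k=\infty$. By continuity of the gradients and convexity,
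$$\textstyle\sum_i\langle g_i,x_i-s\rangle\ge\alpha_k\bigl(f(r_1)-\min_Hf+o(1)\bigr)$$
uniformly in $s\in X$.

Put $Q=\inf_{s\in X}Q_s$. All limit points of $r_1$ lie in $H$. So, given $\epsilon>0$, the gap $f(r_1)-\min_Hf$ has a positive lower bound at the large times with $Q\ge\epsilon$. Lemma 2 gives $Q\to0$. ∎

Put $z_i=r_i+2u_i/h_i$. For one agent and one time, drop the index $i$ and write
$$r^+=P_{H_i}(r+u),\qquad e=r+u-r^+,\qquad\tilde z=r^++2\sigma q/h,$$
where $\sigma\in(0,1]$.

**Lemma 8.** Let $s\in H$ and $\sum_jb_{ij}\le h/4$. Put $\mu=2\sigma\sum_jb_{ij}$ and $\theta=(h/2+\sigma(1-h))/(1-\mu)$. Then $\theta\in(0,1]$ and
$$|r^+-s|^2+|e|^2\le|(1-h/2)r+(h/2)z-s|^2.\tag{15}$$
With $x=(1-\theta)r+\theta z$ and $\hat z=x-e/(1-\mu)$, we also have
$$\tilde z=\textstyle\sum_j2\sigma b_{ij}r_j+(1-\mu)\hat z,\qquad|\hat z-s|^2+|e|^2\le|x-s|^2.\tag{16}$$

**Proof:** Since $\mu\le\sigma h/2$, we have $h/2+\sigma(1-h)+\mu\le1$, so $\theta\le1$. Inequality (15) is Lemma 1.

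Put $a=1+2\sigma(1-h)/h\ge1$. Then $x=r+au/(1-\mu)$, and expanding $q$ gives the identity in (16). Moreover,
$$\hat z-r^+=\frac{(a-1)u+\mu(u-e)}{1-\mu}.$$
Since $r,s\in H_i$, Lemma 1 gives $\langle e,u-e\rangle=\langle e,r^+-r\rangle\ge0$ and $\langle e,r^+-s\rangle\ge0$. Thus $\langle e,u\rangle\ge0$ and $\langle e,\hat z-s\rangle\ge0$. Expanding $|x-s|^2=|\hat z-s+e/(1-\mu)|^2$ completes the proof. ∎

**Theorem 3.** Under Assumptions 1–3, with constant gains and gain ratio at most $1/4$, the agents solve the problem from every initial state.

**Proof:** We can write $u_i(k+1)=\sigma_iq_i-h_ig_i$ with $\sigma_i\in(0,1]$, where $\sigma_i=1$ if $g_i\ne0$. Thus $z_i(k+1)=\tilde z_i-2g_i$. For $s\in H$ let
$$W_s=\max_i\max\{|r_i-s|,|z_i-s|\}.$$
By Lemma 8, both $r_i^+$ and $\tilde z_i$ are within $W_s$ of $s$.

*Step 1: boundedness.* If $H_i$ is bounded, so are $r_i$ and $z_i$. Otherwise Lemma 3 applies to $f_i$. When $g_i\ne0$, the distance $|w_i-\tilde z_i|=|e_i|\le|u_i|$ is bounded. So, if $|\tilde z_i-s|\ge R$ and $|g_i|\le1$,
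$$|z_i(k+1)-s|^2\le|\tilde z_i-s|^2-4|g_i|+4|g_i|^2\le W_s(k)^2.$$
Hence $W_s(k+1)\le\max\{W_s(k),\text{const}\}$ for large $k$. The solution is bounded, and Assumption 1 gives $\sigma_i\ge\underline\sigma$ for some $\underline\sigma>0$.

*Step 2: consensus.* Shift time along any sequence tending to infinity, and pass to a subsequence on which the states, weights and factors converge at every time. The limit is a bounded trajectory on $\mathbb Z$ with $g_i=0$ and $\sigma_i\in[\underline\sigma,1]$, and its graphs satisfy Assumption 3. On it every $W_s$, $s\in H$, is nonincreasing. It suffices to show that every such trajectory is at rest at a common point.

Fix $s\in H$ and take a second limit, now along times tending to $-\infty$. On the second trajectory $W_s$ is constant. We show that it has $r_i=z_i=s'$ for all $i$ at some time, for some $s'$. This is clear if $W_s=0$. Otherwise let $\Sigma$ be the sphere of radius $W_s$ about $s$. Strict convexity of the ball, (15) and (16) give:

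- If $r_i(k+1)\in\Sigma$, then $r_i(k)=z_i(k)=r_i(k+1)$.
- If $z_i(k+1)\in\Sigma$, then $z_i(k)=z_i(k+1)$, and $r_j(k)=z_i(k+1)$ whenever $b_{ij}(k)>0$.

Some $s'\in\Sigma$ is occupied at time $0$. So the set of agents with $z_i(k)=s'$ for all sufficiently negative $k$ is nonempty. If it were a proper subset, some edge from outside would enter it at arbitrarily negative times, and the two rules would put the tail of that edge in the set. Hence it contains all agents. Every agent has outgoing edges at arbitrarily negative times, so also $r_i(k)=s'$ for all $i$ and sufficiently negative $k$.

In particular $s'\in H$. On the first limit trajectory, $W_{s'}$ tends to $0$ along times tending to $-\infty$. Being nonincreasing, it vanishes identically. This proves consensus.

*Step 3: optimality.* By Lemma 7, eventually $\sigma_i=1$. Write $R_i=|r_i-s|^2$ and $Z_i=|z_i-s|^2$. Lemma 8 gives
$$|r_i^+-s|^2+|\tilde z_i-s|^2\le R_i+Z_i+2\textstyle\sum_jb_{ij}(R_j-R_i).$$
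By balance, the last terms cancel when summed over $i$. Also,
$$|z_i(k+1)-s|^2\le|\tilde z_i-s|^2-4\langle g_i,z_i(k+1)-s\rangle.$$
So (14) holds with $Q_s=\sum_i(R_i+Z_i)$ and $x_i(k)=z_i(k+1)$. Lemma 7 completes the proof. ∎

**Theorem 4.** Let the graph be fixed, the gains constant and $H_i=\mathbb R^m$. Let each $U_i$ be a ball of radius $\rho_i>0$ centred at the origin, and let Assumptions 2 and 3 hold.

1. If (4) holds with $\kappa<1/(2+h_i)$ for all $i$, the agents solve the problem from every initial state.
2. Let $h\in(0,1)$, $\kappa>1/(2+h)$ and $m=2$. There is a directed ring satisfying (4), with common gain $h$ and equal radii, on which some solution does not reach a consensus when the $y_i(0)$ are large.

**Proof:** (1) Choose $\kappa'>\kappa$ with $\kappa'<1/(2+h_i)$ for all $i$. For one agent, drop the index and put $c=\kappa'h^2$ and $\nu=1-h+c\in(0,1)$. Then $1-\nu-c=h-2c>0$ and
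$$\gamma:=(1-\nu)(1-\nu-c)-2\nu c=h^2-(2+h)c>0.\tag{17}$$

Let $e(k+1)=q(k)-hg(k)-u(k+1)$. Let the subscripts $0,1,2$ refer to the times $k,k+1,k+2$, and put $a_0=u_1-u_0$ and $a_1=u_2-u_1$. For a ball, $S_U=P_U$. Hence
$$\langle a_1,e_2\rangle\ge0\ge\langle a_1,e_1\rangle,\qquad\langle u_1,e_1\rangle=\rho|e_1|.\tag{18}$$
Since the graph is fixed, subtracting consecutive velocity updates gives
$$A:=a_1-(1-h)a_0+e_2-e_1=h\textstyle\sum_jb_{ij}(u_j(k)-u_i(k))+o(1).\tag{19}$$

Put $\psi=cu_1+(1-\nu)a_1=cu_2+(1-\nu-c)a_1$. Then $A+cu_0=\psi+\nu(a_1-a_0)+e_2-e_1$, so
$$|A+cu_0|^2\ge|\psi|^2+2\nu\langle\psi,a_1-a_0\rangle+2\langle\psi,e_2-e_1\rangle.$$
Direct expansion, and (18) for the last line, give
$$\begin{aligned}
|\psi|^2&=c^2|u_1|^2+c(1-\nu)(|u_2|^2-|u_1|^2)+(1-\nu)(1-\nu-c)|a_1|^2,\\
2\langle\psi,a_1-a_0\rangle&=2c\bigl(\langle u_2,a_1\rangle-\langle u_1,a_0\rangle-|a_1|^2\bigr)+(1-\nu)\bigl(|a_1|^2-|a_0|^2+|a_1-a_0|^2\bigr),\\
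\langle\psi,e_2-e_1\rangle&\ge c\rho(|e_2|-|e_1|).
\end{aligned}$$
Define
$$E(k)=c^2|u_0|^2+2c\rho|e_1|+\bigl[c(1-\nu)|u_1|^2+2\nu c\langle u_1,a_0\rangle+\nu(1-\nu)|a_0|^2\bigr].$$
The bracket is nonnegative, because (17) implies $(1-\nu)^2>\nu c$. We have shown that
$$E(k+1)-E(k)+\gamma|a_1|^2+\nu(1-\nu)|a_1-a_0|^2\le|A|^2+2c\langle A,u_0\rangle.\tag{20}$$

The velocities are bounded. So (19), the Cauchy–Schwarz inequality, (4) and (1) yield
$$\sum_i\frac{|A_i|^2+2c_i\langle A_i,u_i\rangle}{h_ic_i}\le-\Bigl(1-\frac\kappa{\kappa'}\Bigr)\sum_{i,j}b_{ij}|u_i-u_j|^2+o(1).$$
With $\mathcal E=\sum_iE_i/(h_ic_i)$, it follows from (20) that $\mathcal E(k+1)\le\mathcal E(k)-\delta D(k)+o(1)$ for some $\delta>0$, where
$$D=\textstyle\sum_{i,j}b_{ij}|u_i-u_j|^2+\sum_i(|a_{i,0}|^2+|a_{i,1}|^2).$$

Consider any sequence of times $k\to\infty$ along which $D(k)\to0$. By strong connectivity, all $u_i(k)$ and $u_i(k+1)$ equal the mean velocity $\bar u(k)$ up to $o(1)$. The definition of $e_i$ gives
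$$e_i(k+1)/h_i=F_i(k)-g_i(k)-u_i(k)-a_{i,0}/h_i.\tag{21}$$
Since $\sum_iF_i=0$, we get $\sum_ie_i(k+1)/h_i=-n\bar u+o(1)$. Taking the inner product with $\bar u$ and using (18),
$$\textstyle\sum_i\rho_i|e_i(k+1)|/h_i+n|\bar u|^2=o(1)\bigl(1+\sum_i|e_i(k+1)|\bigr).$$
Thus $\mathcal E(k)\to0$ along that sequence.

Consequently, given $\epsilon>0$, $D$ has a positive lower bound at the large times with $\mathcal E\ge\epsilon$. Lemma 2 gives $\mathcal E\to0$. Hence $u_i\to0$ and $e_i\to0$, and (21) gives $F_i\to0$. By strong connectivity, the agents reach a consensus.

Finally, $\bar x=\frac1n\sum_i(r_i+u_i/h_i)$ satisfies $\bar x(k+1)=\bar x(k)-\frac1n\sum_ig_i$, and $w_i-\bar x\to0$. By Lemma 3, $\langle g_i,\bar x-s\rangle\ge|g_i|$ when $k$ and $|\bar x-s|$ are large. The distance $|\bar x-s|$ then does not increase, so the solution is bounded. Lemma 7 applies with $Q_s=|\bar x-s|^2$ and $x_i(k)=\bar x(k+1)$.

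(2) Choose $\sigma<1$ so close to $1$ that $h'=1-\sigma(1-h)$ satisfies $h'^2/(2+h')<\sigma\kappa h^2$. For $z=e^{\mathrm i\phi}$ with small $\phi>0$, put
$$G=(z-1)(z-1+h'),\qquad c_\phi=-\frac{|G|^2}{2\operatorname{Re}G},\qquad\Omega=1+\frac G{c_\phi}.$$
Then $|\Omega|=1$ and $\Omega\ne1$. As $\phi\to0$, we have $c_\phi\to h'^2/(2+h')$ and $\Omega\to1$. By continuity, we can choose $\phi$ so that $0<c_\phi<\sigma\kappa h^2$ and $\Omega^n=1$ for some $n$.

On the directed $n$-ring with weights $c_\phi/(\sigma h)$, the motion $r_j(k)=\rho\,\Omega^jz^k/|z-1|$ satisfies $u_j(k+1)=\sigma q_j(k)$ and $|u_j|=\rho$. Its commands have length $\rho/\sigma>\rho$, so $g_j=0$ for large $y_j(0)$. It is therefore a solution without consensus. ∎

**Remark 2.** Let $1/4<\kappa<1/(2+h)$ and $H_i=\mathbb R^2$. The ring of Theorem 1 then solves the problem from every initial state if $U$ is replaced by its inscribed disc, or by its circumscribed disc. The oscillation is caused by the dependence of the speed limit on direction.

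## VIII. Example

Take $T=0.2$ and $p_i=1.5$, as in the simulations of [1], and use the second algorithm of [1]. If $d$ is the largest weighted in-degree $\sum_ja_{ij}$, then $\kappa=d/6$. Article [1] guarantees convergence for $d<0.75$. Theorem 3 extends this to $d\le1.5$, and Theorem 1 gives a counterexample for every $d>1.5$. With balls, a fixed graph and no position constraints, algorithm (3) converges for $d<60/23\approx2.61$.

## IX. Conclusions

For the algorithms of [1], critical damping is the exact limit of any gain ratio that guarantees convergence for all admissible velocity sets and graphs. With constant gains, four identical planar agents on a fixed ring already force this limit, through an attracting oscillation. Ball constraints on fixed graphs, without position constraints, permit the larger ratio $1/(2+pT)$. The fixed-graph thresholds for general convex velocity sets and for adaptive gains are not determined here, nor is the boundary case of Theorem 4.
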